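\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{lem}{Lemma}[section]
\newtheorem{theo}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newcommand{\R}{{\mathbb R}}
\newcommand{\D}{{\mathbb D}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\HH}{{\mathcal H}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\V}{{\mathcal V}}
\newcommand{\LL}{{\mathcal L}}
\newcommand{\tP}{\widetilde\Pi}
\newcommand{\ep}{\epsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tr}{\operatorname{Tr}}
\numberwithin{equation}{section}

\title{Large deviations for Wishart processes of growing size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Take a Wishart process of size $m$ and dimension $\delta/\ep^2$, started at $0$ and multiplied by $\ep^2$. Donati-Martin obtained its sample path large deviations as $\ep\to0$, for fixed $m$. We let $m\to\infty$ with $\ep^2m\to c\in[0,\infty)$, the dimension being an integer or exceeding $m$ by a diverging amount. We prove a sample path large deviation principle, in the same scale, jointly for the largest singular values and a fixed corner of all polynomials in the process. For $c<\delta$ we compute the rate function on its domain. It is Donati-Martin's action, with the time derivative compressed to the subspace generated by the outliers and the corner. For $c=0$ her formula is unchanged, and her theorem follows by contraction.
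\end{abstract}

\section{Introduction}
Let $B$ be an $m\times m$ array of independent real Brownian motions, and fix $\delta,T>0$. We study the Wishart process with small noise
\begin{equation}\label{eqW}
dX^\ep_t=\ep\big(\sqrt{X^\ep_t}\,dB_t+dB^*_t\sqrt{X^\ep_t}\big)+\delta I_m\,dt,\qquad X^\ep_0=0,\quad t\le T,
\end{equation}
whose dimension is $\alpha=\delta/\ep^2$. The following facts are known (\cite{Bru}, \cite{CFMT}):
\begin{itemize}
\item[] if $\alpha$ is an integer, $X^\ep$ has the law of $\ep^2W^*W$, with $W$ an $\alpha\times m$ Brownian matrix; if $\alpha\ge m+1$, a solution exists, is unique in law, and is positive definite for $t>0$.
\end{itemize}
For fixed $m$, Donati-Martin \cite{DM}, extending the scalar case \cite{DRYZ}, proved a large deviation principle (LDP) in scale $\ep^2$ with rate function
\begin{equation}\label{old}
\frac18\int_0^T\tr(k_t\varphi_tk_t)\,dt,\qquad k_t\varphi_t+\varphi_tk_t=2(\dot\varphi_t-\delta).
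\end{equation}
Our aim is to remove the restriction that $m$ is fixed. From now on $\ep\to0$ along a sequence, and
\begin{itemize}
\item[(H)] $m\to\infty$, $\ep^2m\to c\in[0,\infty)$, and either $\alpha$ is always an integer or $\alpha-m\to\infty$.
\end{itemize}
The last condition is automatic if $c<\delta$. Larger sizes are excluded by the scaling, since $\|\ep^2W_T^*W_T\|\to\infty$ when $\ep^2m\to\infty$.

For large matrices, normalized traces deviate at speed $m^2$; see \cite{CG} and \cite{BCG} for processes. The scale $\ep^2$ is that of extreme eigenvalues and single entries. In this scale, Donati-Martin and Ma\"ida \cite{DMM} treated the path of the largest eigenvalue of a Hermitian Brownian motion, and Gamboa, Nagel and Rouault \cite{GNR} the spectral measure of one Wishart matrix. The closest results are those of Austin \cite{Au}, on entries and norms of all polynomials in Haar unitary matrices, and of Guionnet, Husson and Reker \cite{GHR}, on spectra of polynomials in GOE or GUE matrices. Our topology is modelled on Austin's. These two works concern finitely many matrices. The main point here is that, for the whole matrix process, the rate function is still the time integral of an explicit local quantity.

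\medskip
Let us describe the state space. All Hilbert spaces are real. The singular values of a bounded operator are $\mu_j(A)=\inf\{\|A-R\|:\operatorname{rank}R<j\}$. Their limit $\mu_\infty(A)$ is the essential norm, and $\|A\|_2$ is the Hilbert--Schmidt norm. Fix $p\ge0$. Let $\varphi$ be a norm continuous path of symmetric operators on a space with marked orthonormal vectors $e_1,\dots,e_p$, and put $e_{il}=e_i\otimes e_l$. For $X^\ep$ we mark the first $p$ basis vectors. The {\it profile} $\sigma(\varphi)$ is the family of functions
$$(t_1,\dots,t_r)\mapsto\mu_j\big(Q(\varphi_{t_1},\dots,\varphi_{t_r},(e_{il}))\big),$$
where $j\ge1$ and $Q$ is a noncommutative polynomial with rational coefficients. It lies in a countable product ${\cal E}$ of spaces $C([0,T]^r)$, which is Polish.

Next we describe the limiting paths. Let $\V=\V_+\oplus\V_-$ with $\V_\pm=\ell^2$, and $\F=\bigoplus_{d\ge0}L^2([0,T])^{\otimes d}\otimes\V$. We split $\F=\F_+\oplus\F_-$ by requiring that the creation operators $\ell(g):\xi\mapsto g\otimes\xi$ reverse the sign. With $q_\pm$ the two projections, set
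$$S^0_t=\big(\sqrt\delta\,\ell(1_{[0,t]})+\sqrt c\,\ell(1_{[0,t]})^*\big)q_+ .$$
Let $\A_t$ be the algebra of real polynomials in the symbols $q_\pm,S_s,S_s^*$ ($0<s\le t$). Put $\A=\A_T$ and $\|a\|=\|a(S^0)\|$.

A {\it free Brownian motion} consists of a Hilbert space $\HH=\HH_+\oplus\HH_-$, increasing orthogonal projections $P_t$ commuting with $q_\pm$, marked vectors in $P_0\HH_+$, and operators $S_t=q_-S_tq_+$ with $S_0=0$, such that
\begin{itemize}
\item[(B1)] $\|a(S)\|=\mu_\infty(a(S))=\|a\|$ for all $a\in\A$;
\item[(B2)] $P_s$ commutes with $S_r$ for $r\le s$, and $P_s(S_t-S_s)P_s=0$ for $t\ge s$.
\end{itemize}
A {\it controlled path} is a path of operators on $\HH_+$ of the form
\begin{equation}\label{contr}
\varphi_t=Z_t^*Z_t,\qquad Z_t=S_t+\int_0^th_s\,ds,\qquad \kappa(h):=\frac12\int_0^T\|h_t\|_2^2\,dt<\infty,
\end{equation}
where $S$ is any free Brownian motion and $h_t=q_-P_th_tP_tq_+$. For $h=0$ this is the free Wishart process of \cite{CD}.

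Finally, let ${\cal C}_t$ be the norm closed unital algebra generated by the $e_{il}$ and the $\varphi_s$, $s\le t$. Let $\Pi_t$ be the projection on the closed span of the ranges of its {\it compact} elements. This is the subspace generated by the marked vectors and by the eigenvectors of the outliers of polynomials in the past. Define
\begin{equation}\label{defb}
b_t=\lim_{s\downarrow t}\ \Pi_t\Big(\frac{\varphi_s-\varphi_t}{s-t}-\delta\Big)\Pi_t ,
\end{equation}
\begin{equation}\label{defJ}
J(\varphi)=\frac18\int_0^T\tr(k_t\varphi_tk_t)\,dt,\qquad k_t\varphi_t+\varphi_tk_t=2b_t .
\end{equation}
These formulas do not involve $S$, $P$ or $h$. We can now state our result.

\begin{theo}\label{main}
Assume {\rm(H)}.
\begin{itemize}
\item[\rm(i)] The profiles $\sigma(X^\ep)$ satisfy a LDP in ${\cal E}$, in scale $\ep^2$, with good rate function
$$I(\sigma)=\min\{\kappa(h):\ \varphi\mbox{ is given by \eqref{contr}},\ \sigma(\varphi)=\sigma\},\qquad\min\emptyset=\infty.$$
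\item[\rm(ii)] Let $c<\delta$ and let $\varphi$ be any controlled path. Then $\varphi_t$ is invertible for $t>0$, the limit \eqref{defb} exists in Hilbert--Schmidt norm for a.e.\ $t$, and
$$I(\sigma(\varphi))=J(\varphi).$$
\item[\rm(iii)] Let $c=0$. Then $I(\sigma)<\infty$ if and only if $\sigma=\sigma(\varphi)$ for a path on $\ell^2$ such that $\varphi_0=0$, $\varphi_t$ is positive and invertible for $t>0$, $\varphi_t-\delta t$ is absolutely continuous in Hilbert--Schmidt norm, and \eqref{old} is finite. In that case $I(\sigma)$ equals \eqref{old}.
\end{itemize}
\end{theo}

\noindent{\bf Remarks:} 1. The theorem of \cite{DM} is a contraction of (iii); see Section 5.\\
2. Statement (iii) fails for every $c>0$, because controlled paths satisfy $\mu_\infty(\varphi_t-\delta t)=(c+2\sqrt{c\delta})t$.\\
3. For $c\ge\delta$ we only obtain the variational formula (i). For $c>0$ the domain of $I$ is only described through \eqref{contr}.

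\medskip
Section 2 collects properties of free Brownian motions. Section 3 proves (i) with the Bou\'e--Dupuis formula and ultraproducts, tools which were used at speed $m^2$ in \cite{Da} and \cite{Je}. Section 4 proves (ii) and (iii), and Section 5 contains applications. Non-integer dimensions are reduced to integer ones in the Appendix.

\section{Free Brownian motions}
Put $\widehat S=S+S^*$. Let ${\cal M}_v\subset\A$ be the span of the elements $a(\widehat S_t-\widehat S_s)a'$ with $v\le s<t$ and $a,a'\in\A_s$. By (B2), $P_v\,x(S)P_v=0$ for $x\in{\cal M}_v$.

\begin{lem}\label{markov}
Let $v\in[0,T]$.
\begin{itemize}
\item[\rm a)] $\F$ is an orthogonal sum of $\A_v$-invariant subspaces, each a copy of $\overline{\A_vf}$ for a unit vector $f\in\V_\pm$. The subspaces generated by the basis vectors of $\V$ are among them.
\item[\rm b)] $\A=\A_v+\overline{{\cal M}_v}$, the closure being taken for $\|\cdot\|$.
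\item[\rm c)] For $a\in\A$ there is $E_va\in\A_v$, with $\|E_va\|\le\|a\|$, such that
$$P_v\,a(S+K_{\cdot\wedge v})\,P_v=(E_va)(S+K)\,P_v$$
for every free Brownian motion and all bounded $K_t=q_-P_vK_tP_vq_+$ ($t\le v$, $K_0=0$).
\end{itemize}
Moreover, for $t\ge v$,
\begin{equation}\label{qv}
P_v(\widehat S_t-\widehat S_v)^2P_v=(t-v)(\delta q_++cq_-)P_v .
\end{equation}
\end{lem}
{\bf Proof:} We use Wick products as in \cite{BS}. Let $\Lambda=\sqrt\delta q_++\sqrt cq_-$ and $L(g)=\ell(g)\Lambda$. Then $\widehat S^0_t=L(1_{[0,t]})+L(1_{[0,t]})^*$ and $L(g)^*L(g')=\la g,g'\ra\Lambda^2$. Define linearly
$$w(g_1\otimes\dots\otimes g_d)=\sum_{i=0}^dL(g_1)\cdots L(g_i)L(g_{i+1})^*\cdots L(g_d)^* .$$
In each term the tensor acts as a Hilbert--Schmidt kernel, so $\|w(F)\|\le(d+1)\|\Lambda\|^d\|F\|_{L^2}$. We also have
\begin{multline*}
(L(g_0)+L(g_0)^*)\,w(g_1\otimes\dots\otimes g_d)\\
=w(g_0\otimes\dots\otimes g_d)+\la g_0,g_1\ra\Lambda^2w(g_2\otimes\dots\otimes g_d).
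\end{multline*}
Hence the operators $a(S^0)$, $a\in\A_v$, form the span of the $q_\pm w(F)$, with $F$ a step function on $[0,v]^d$, $d\ge0$.

a) Take an orthonormal basis $(\nu)$ of $\bigcap_{s\le v}\ker L(1_{[0,s]})^*$, made of vectors of $\F_\pm$ and containing the basis of $\V$. The space $\overline{\A_v\nu}$ is spanned by the $L(g_1)\cdots L(g_d)\nu$ with $g_i\in L^2([0,v])$. The relation for $L^*L$ gives their scalar products. These vectors are total in $\F$, by induction on the degree.

In particular $S^0$ is a free Brownian motion, $P_t$ being the projection on the tensors supported by the cubes $[0,t]^d$. Also $\|a(S^0)P_v\|=\|a\|$ for $a\in\A_v$.

b) It suffices to treat $w(F)$ when $F$ vanishes on $[0,v]^d$. Take a fine grid containing $v$, and delete from $F$ the cells $I_1\times\dots\times I_d$ in which two intervals coincide. The error in $L^2$ tends to $0$ with the mesh. For a remaining cell, $w$ is the product of the increments of $\widehat S^0$ over $I_1,\dots,I_d$. The latest of these intervals lies after $v$, so the product is in ${\cal M}_v$.

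c) Write $P=P_v$ and $P^\perp=1-P$. For $K=0$ the identity follows from b). In general, write $a$ as a combination of words in old letters ($q_\pm$ and $\widehat S_t$, $t\le v$) and new letters ($\widehat S_t-\widehat S_v$, $t>v$). Insert $P+P^\perp$ between consecutive letters. By (B2), each nonzero term is a product of old letters restricted to $P\HH$ and of excursions
$$Px_1P^\perp x_2P^\perp\cdots P^\perp x_lP,\qquad x_1,x_l\mbox{ new}.$$
An excursion does not involve $K$. By the case $K=0$, it equals $g(S)P$, where $g\in\A_v$ does not depend on the free Brownian motion.

For $S^0$ we have $P^\perp\F=\bigoplus_dL^2([0,T])^{\otimes d}\otimes L^2([v,T])\otimes P\F$, and the excursion leaves the last factor untouched. So it equals $(\lambda_+q_++\lambda_-q_-)P$ for two scalars $\lambda_\pm$. By a), $\|g-\lambda_+q_+-\lambda_-q_-\|=0$, and the excursion has this value for every $S$. Substituting these values defines $E_va$. The case $S=S^0$, $K=0$ gives the norm bound and \eqref{qv}. $\Box$

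\medskip
Let $n=\lceil\alpha\rceil$, and let $W$ be an $n\times m$ Brownian matrix for some filtration. We view $S^\ep=\ep W$ as an operator on $\R^m\oplus\R^n\subset\V$. If $\xi,\xi'$ are known at time $s$ and bounded in probability, then
\begin{equation}\label{gauss}
\la\xi,(S^\ep_t-S^\ep_s)\xi'\ra\to0\quad\mbox{in probability, for }t\ge s,
\end{equation}
since this variable is conditionally centred with variance at most $\ep^2T\|\xi\|^2\|\xi'\|^2$.

\begin{lem}\label{strong}
For $a\in\A$, $j\ge1$ and basis vectors $f,f'$ of $\V$, we have in probability
$$\mu_j(a(S^\ep))\to\|a\|,\qquad\la f,a(S^\ep)f'\ra\to\la f,a(S^0)f'\ra.$$
There is $C$ such that, with probability tending to $1$, $\|S^\ep_t-S^\ep_s\|\le C|t-s|^{1/4}$ for all $s,t$.
\end{lem}
{\bf Proof:} We use the following theorem of Fan, Sun and Wang \cite[Section 4.2]{FSW}. Consider a fixed self-adjoint polynomial in independent normalized $N\times N$ GOE matrices $G_i$ and in uniformly bounded deterministic matrices. Form its free model by replacing the $G_i$ by free semicircular variables, free from the deterministic matrices. Then, for each $\eta>0$, almost surely for large $N$, the spectrum of the polynomial is within $\eta$ of that of the free model.

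Take $N=m+n$ and write $S^\ep_{t_i}-S^\ep_{t_{i-1}}=\ep\sqrt{N(t_i-t_{i-1})}\,q_-G_iq_+$. In the free model, the trace of a word is a sum over noncrossing pairings. It is the average, with weights $m/N$ and $n/N$, of the expectations of this word at unit vectors of $\V_+$ and $\V_-$, for $S^0$ built with $(\ep^2n,\ep^2m)$ in place of $(\delta,c)$. The trace is faithful, so the norm of $a$ in the free model is at most its norm on $\F$ for these parameters. The latter tends to $\|a\|$. Thus $\|a(S^\ep)\|\le\|a\|+o(1)$ in probability.

This bound, \eqref{gauss} and Lemma \ref{markov} b) with $v=0$ give the second limit. The lower bound on $\mu_j$ follows from it and Lemma \ref{markov} a), by testing on vectors $a'(S^\ep)f$ for $j$ distinct basis vectors $f$.

Finally, $\E\|S^\ep_t-S^\ep_s\|^8\le C|t-s|^4$. By Kolmogorov's criterion the H\"older seminorm has bounded mean. It is $C\ep$-Lipschitz in $W$ for the Cameron--Martin norm, so Gaussian concentration applies. $\Box$

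\section{Proof of Theorem \ref{main} (i)}
By (A.2) in the Appendix, we may replace $X^\ep$ by $\ep^2W^*W$. A {\it control} is a progressively measurable $n\times m$ matrix process $u$ with $\E\kappa(u)<\infty$. We set $Z^\ep=S^\ep+\int_0^\cdot u_sds$ and $\sigma^\ep(u)=\sigma(Z^{\ep*}Z^\ep)$. For $F$ bounded and continuous on ${\cal E}$, the formula of Bou\'e and Dupuis \cite{BD} reads
$$\Gamma_\ep:=-\ep^2\ln\E\,e^{-F(\sigma^\ep(0))/\ep^2}=\inf_u\E[\kappa(u)+F(\sigma^\ep(u))],$$
where $u$ is adapted to $W$. By \cite[Theorem 1.2.3]{DE}, the LDP holds if $I$ has compact level sets and $\Gamma_\ep\to\inf(F+I)$ for all such $F$. We denote by $\D$ the set of dyadic multiples of $T$ in $[0,T]$.

\subsection{The upper bound}
Fix a free ultrafilter on the sequence of values of $\ep$. The ultraproduct of the spaces $\R^m\oplus\R^n$ is the Hilbert space of bounded sequences, with scalar product $\lim\la\xi^\ep,\xi'^\ep\ra$, modulo null sequences. A bounded sequence of matrices $A^\ep$ defines an operator $A$ on it. The two min-max formulas give $\mu_j(A)=\lim\mu_j(A^\ep)$.

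\begin{prop}\label{comp}
Let $u^\ep$ be controls. There are events $G_\ep$, with $\PP(G_\ep)\to1$, having the following property. If one sample is chosen in each $G_\ep$, with $\kappa(u^\ep)$ bounded, then the ultraproduct of the $Z^\ep$ has the form \eqref{contr}. Moreover, along the ultrafilter,
$$\sigma(\varphi)=\lim\sigma^\ep(u^\ep),\qquad\kappa(h)\le\lim\kappa(u^\ep).$$
\end{prop}
{\bf Proof:} Let $U^\ep_t=\int_0^tu^\ep_sds$. Give the date $t\in\D$ to the left and right singular vectors of $U^\ep_t$, chosen measurably and ordered by decreasing singular value. Give the date $0$ to the $e_i$. This is a countable family of random vectors.

Consider the limits in Lemma \ref{strong}, and those in \eqref{gauss} for words of $\A_s$ applied to vectors of date at most $s$. We only take rational coefficients and times in $\D$, so there are countably many. A diagonal argument gives events $G_\ep$ along which all these limits and the H\"older bound hold.

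Let $S_t$ and $H_t$ be the ultraproducts of $S^\ep_t$ and $U^\ep_t$. Let $P_t$ project on the closed span of the $a(S)\xi$, with $a\in\A_t$ and $\xi$ of date at most $t$. Then (B1) and (B2) hold for times in $\D$, and for all times by continuity.

Since $\mu_j(U^\ep_t)\le C/\sqrt j$, we have $H_t=P_tH_tP_t$, first on $\D$ and then everywhere. By Fatou's lemma, every partition satisfies
$$\sum_i\frac{\|H_{t_{i+1}}-H_{t_i}\|_2^2}{t_{i+1}-t_i}\le2\lim\kappa(u^\ep).$$
So $H=\int_0^\cdot h_sds$ with $\kappa(h)\le\lim\kappa(u^\ep)$. Taking left derivatives gives $h_t=P_th_tP_t$. The coordinates of the profiles converge pointwise, and uniformly by equicontinuity. $\Box$

\medskip
Take a subsequence along which $\Gamma_\ep$ tends to its lower limit, and nearly optimal controls. As $\kappa+F$ is bounded below, some sample in $G_\ep$ has $\kappa(u^\ep)+F(\sigma^\ep(u^\ep))\le\Gamma_\ep+o(1)$. Proposition \ref{comp} gives $\liminf\Gamma_\ep\ge\inf(F+I)$.

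\subsection{The lower bound}
\begin{prop}\label{recov}
Let $\varphi$ be given by \eqref{contr}. There are controls $u^\ep$, adapted to $W$ and vanishing on intervals $[0,\tau_\ep]$ with $\tau_\ep>0$, such that $\kappa(u^\ep)\le\kappa(h)+o(1)$ surely and $\sigma^\ep(u^\ep)\to\sigma(\varphi)$ in probability.
\end{prop}
{\bf Proof:} a) The cost and the profile are continuous functions of $h\in L^2$. By a diagonal argument, it is enough to treat a dense class of $h$.

Take a regular dyadic grid $(t_j)$. Replace $h$ by $0$ on $[0,t_1]$, and on $(t_j,t_{j+1}]$ by its mean $h^j$ over $[t_{j-1},t_j]$. Set
$${\cal R}_0=P_0\HH,\qquad{\cal R}_j=P_{t_j}\HH\ominus\overline{\A_{t_j}P_{t_{j-1}}\HH}.$$
The span of $\bigcup_{i\le j}\A_{t_j}{\cal R}_i$ is dense in $P_{t_j}\HH$. We may thus assume that each $h^j$ is a finite sum of operators
\begin{equation}\label{simple}
q_-a(S)\xi\otimes q_+a'(S)\xi',\qquad a,a'\in\A_{t_j},\quad\xi,\xi'\in\Xi_0\cup\dots\cup\Xi_j,
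\end{equation}
with finite sets $\Xi_i\subset{\cal R}_i$. We take $\Xi_0$ orthonormal, made of vectors of $\HH_\pm$, and containing the $e_i$. By Lemma \ref{markov} c), $\la\xi,a(S)\xi'\ra=0$ for all $a\in\A$ if $\xi$ and $\xi'$ lie in different sets $\Xi_i$.

b) We copy these vectors into $\F$. The vectors of $\Xi_0$ are sent to distinct basis vectors of $\V$ with the same signs, and $e_i$ is sent to $e_i$.

For $\Xi_i=\{\xi_1,\dots,\xi_r\}$ with $i\ge1$, we use Fell's separation argument \cite{Fe}. Consider the functionals $A\mapsto\la\zeta,A(S^0)\zeta\ra$ on $r\times r$ matrices over $\A_{t_i}$. Here each component of $\zeta\in\F^r$ is a finite sum of vectors $a(S^0)f$, with $a\in\A_{t_i}$ and $f$ a basis vector. These functionals form a convex cone, because distinct basis vectors generate orthogonal subspaces. If $A=A^*$ is nonnegative on this cone, then $A(S^0)\ge0$ by Lemma \ref{markov} a), and so $A(S)\ge0$ by (B1). By the Hahn--Banach theorem, the functional of $(\xi_1,\dots,\xi_r)$ is in the pointwise closure of the cone.

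We apply this to the countably many $E_{t_i}a$, where $a$ is a word with times in $\D$. For different $i$ we use disjoint sets of basis vectors. This gives vectors $\zeta^l(\xi)$ such that
$$\la\zeta^l(\xi),a(S^0)\zeta^l(\xi')\ra\to\la\xi,a(S)\xi'\ra\qquad(l\to\infty)$$
for all these words and all $\xi,\xi'\in\bigcup_i\Xi_i$. Now replace $S^0$ by $S^\ep$ in the expression of $\zeta^l(\xi)$, and let $l\to\infty$ slowly. By Lemma \ref{strong}, we get random vectors $\xi^\ep$, known at time $t_i$ if $\xi\in\Xi_i$, with
\begin{equation}\label{gram}
\la\xi^\ep,a(S^\ep)\xi'^\ep\ra\to\la\xi,a(S)\xi'\ra\quad\mbox{in probability}.
\end{equation}

c) Define $u^\ep$ by substituting $S^\ep,\xi^\ep$ in \eqref{simple}. Then $\kappa(u^\ep)\to\kappa(h)$ in probability. Along any subsequence, choose samples in $G_\ep$ for which the limits \eqref{gram} hold, and form the ultraproduct. The closed $\A$-invariant subspace $\HH'$ generated by the vectors $\xi$ is isometric to its counterpart in the ultraproduct. The isometry intertwines $S$, $h$ and the $e_{il}$.

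In either space, a polynomial $x$ in $q_\pm,Z,Z^*,e_{il}$ is a finite rank perturbation of some $a(S)$, and equals $a(S)$ on $\HH'^\perp$. By (B1),
$$\mu_j(x)=\max\big(\mu_j(x|_{\HH'}),\|a\|\big).$$
So the two profiles agree. As the subsequence and the samples were arbitrary, $\sigma^\ep(u^\ep)\to\sigma(\varphi)$ in probability. Finally, switch $u^\ep$ off when its cost reaches $\kappa(h)+\eta_\ep$, with $\eta_\ep\to0$ slowly. $\Box$

\medskip
This gives $\limsup\Gamma_\ep\le\inf(F+I)$. To finish, take controlled paths with profiles $\sigma_l$ and costs $\kappa_l\to\kappa$. By Proposition \ref{recov}, there are $\ep_l\downarrow0$ and controls of cost at most $\kappa_l+1/l$ whose profiles are within $1/l$ of $\sigma_l$ with probability at least $1-1/l$. By Proposition \ref{comp}, a cluster point of $(\sigma_l)$ is the profile of a controlled path of cost at most $\kappa$. Hence the minimum defining $I$ is attained and the level sets are compact. $\Box$

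\section{Computation of the rate function}
In this section $c<\delta$. We write $\LL_x(y)=xy+yx$; see (A.1) in the Appendix.

\subsection{The inequality $J\le I$}
Let $\varphi$ be a controlled path, $t>0$ and $0<\eta<R$. Using an $\eta/R$-net of the unit sphere and the small ball estimate for a $\chi^2$ variable, we get
$$\PP\big(\|S^\ep_t\|<R,\ \min_{\|\xi\|=1}\|S^\ep_t\xi\|<\eta\big)\le(3R/\eta)^m(C_t\eta)^n .$$
This event is an open condition on the profile. If $\varphi_t$ were not invertible, the lower bound of the LDP would give $I(\sigma(\varphi))\ge(\delta-c)\ln(1/\eta)-C$ for all small $\eta$. So $\varphi_t$ is invertible.

Let ${\cal B}_t$ be the norm closed algebra generated by $q_\pm$, the $e_{il}$, and $Z_s,Z_s^*$ for $s\le t$. Let $\tP_t$ project on the closed span of the ranges of its compact elements. These elements form an ideal. So $\tP_t$ commutes with ${\cal B}_t$, and it is the strong limit of an approximate unit of the ideal. Since $(x^*x-\mu_\infty(x)^2)_+$ is compact,
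\begin{equation}\label{ess}
\|x(1-\tP_t)\|\le\mu_\infty(x),\qquad x\in{\cal B}_t .
\end{equation}
The same facts hold for $\Pi_t$ and ${\cal C}_t$.

Let $x$ be a polynomial in the generators of ${\cal B}_t$, and obtain $a\in\A_t$ by deleting the words which contain some $e_{il}$. Then $x-a(S)$ is compact and vanishes on $\ker P_t$. Hence
\begin{equation}\label{ess2}
\|x(1-P_t)\|\le\|a\|=\mu_\infty(x).
\end{equation}
By density, compact elements of ${\cal B}_t$ vanish on $\ker P_t$. Thus $\Pi_t\le\tP_t\le P_t$.

For $s>t$, put $\Delta S=S_s-S_t$ and $\Delta H=\int_t^sh_rdr$. Then
\begin{equation}\label{incr}
\varphi_s=(Z_t+\Delta S)^*(Z_t+\Delta S)+\Delta H^*Z_s+(Z_t+\Delta S)^*\Delta H .
\end{equation}
By (B2) and \eqref{qv}, the limit \eqref{defb} exists at every Lebesgue point of $h$, and
\begin{equation}\label{beta}
b_t=\Pi_t\beta_t\Pi_t,\qquad\beta_t:=h_t^*Z_t+Z_t^*h_t .
\end{equation}
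As $k=\Pi k\Pi$, we get
$$\tr(k\varphi k)=\tr(k\beta)=2\tr(h^*Zk)\le2\|h\|_2\tr(k\varphi k)^{1/2}.$$
Therefore $J(\varphi)\le\kappa(h)$.

Next, $J(\varphi)$ depends only on the profile. Indeed, for two paths with the same profile, the natural map between the algebras ${\cal C}_T$ is an isomorphism preserving every $\mu_j$. It therefore preserves compactness, and also the quantities
$$\|\Pi_tx\Pi_t\|_2=\sup\{\|gxg\|_2:\ g\in{\cal C}_t\mbox{ compact},\ 0\le g\le1\},\qquad x\in{\cal C}_T.$$
These determine $\tr(k_t\varphi_tk_t)$, by \eqref{defb} and \eqref{lyap}. We conclude that $J(\varphi)\le I(\sigma(\varphi))$.

\subsection{An innovation lemma}
The part of $h$ which cannot be seen from the past of $Z$ can be absorbed in the noise. This is an operator analogue of the innovation theorem of filtering \cite{FKK}. The difficulty is to show that the new noise has no outliers.

\begin{lem}\label{innov}
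Let $\bar h_t=\tP_th_t\tP_t$. Then $Z-\int_0^\cdot\bar h_sds$ is a free Brownian motion for the projections $\tP_t$. In particular $I(\sigma(\varphi))\le\kappa(\bar h)$.
\end{lem}
{\bf Proof:} Set $K_t=\int_0^t(h_s-\bar h_s)ds$ and $S^v=S+K_{\cdot\wedge v}$. The process in the statement is $S^T$. It satisfies (B2), because $\tP_s\le P_s$ and $\tP_s(h_r-\bar h_r)\tP_s=0$ for $r\ge s$. As $K_t$ is compact, $\mu_\infty(a(S^v))=\|a\|$.

Let $a=a_0^*a_0$ and $\lambda(v)=\|a(S^v)\|$. This function is absolutely continuous, and $\lambda\ge\lambda(0)=\|a\|$. To prove (B1), it suffices to show that $\lambda'=0$ a.e.\ on $\{\lambda>\|a\|\}$.

Take $v\in(0,T)$ in this set, distinct from the times occurring in $a$, such that $\lambda'(v)$ exists and $\dot K_v=h_v-\bar h_v$. Then $a(S^v)$ has a unit eigenvector $\zeta$ with eigenvalue $\lambda(v)$. Let $\xi\in(P_v-\tP_v)\HH$. For $t\le v$, the operators $S^v_t$ and $Z_t$ commute with $\tP_v$ and agree on its kernel. Lemma \ref{markov} c), \eqref{ess} and \eqref{ess2} give, for all $x\in\A$,
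$$\|x(S^v)\xi\|^2=\la\xi,E_v(x^*x)(Z)\xi\ra\le\|x\|^2\|\xi\|^2 .$$
Taking $x=a^ly$ with $y\in\A$, we obtain
$$\lambda(v)^l\,|\la\zeta,y(S^v)\xi\ra|\le\|a\|^l\|y\|\,\|\xi\|.$$
Let $l\to\infty$. The scalar product vanishes, which means that
$$P_v\,y(S^v)\zeta=\tP_v\,y(S^v)\zeta\quad\mbox{for all }y\in\A .$$
The derivative of $w\mapsto\la\zeta,a(S^w)\zeta\ra$ at $v$ is a sum of terms $\la y(S^v)\zeta,\dot K_v\,y'(S^v)\zeta\ra$. They all vanish, since $\dot K_v=P_v\dot K_vP_v$ and $\tP_v\dot K_v\tP_v=0$. This function touches $\lambda$ from below at $v$, so $\lambda'(v)=0$. $\Box$

\subsection{Resampling the square root}
The past of $Z$ may contain more than the past of $\varphi$. To replace $\tP_t$ by $\Pi_t$, we draw afresh the part of the noise which does not move $Z^*Z$.

Fix $\sigma$ with $I(\sigma)<\infty$. Take the controls $u=u^\ep$ of Proposition \ref{recov}, with $\tau_\ep\to0$. Put $Y=S^\ep+\int_0^\cdot u_sds$ and $X=Y^*Y$. By Girsanov's theorem, $X_t$ is invertible for all $t>0$ once $n>m$. Let $V$ be an $n\times m$ Brownian matrix independent of $W$. Set $Z^\ep=Y$ on $[0,\tau_\ep]$, and afterwards let $Z=Z^\ep$ solve
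\begin{equation}\label{resamp}
dZ=\ep\,dV+Z\,\LL_X^{-1}\big(dX-\ep^2n\,dt-\ep Z^*dV-\ep\,dV^*Z\big).
\end{equation}
Here $dX-\ep^2n\,dt=Y^*dY+dY^*Y$.

For $z$ of rank $m$, the map $\pi_z(y)=z\LL_{z^*z}^{-1}(z^*y+y^*z)$ is the orthogonal projection on $\{zg:g=g^*\}$. At a point where $Z^*Z=X$, equation \eqref{resamp} reads
$$dZ=\iota\,\pi_Y(dY)+\ep(1-\pi_Z)(dV),$$
where $\iota:Yg\mapsto Zg$ is an isometry. At such a point the covariance of $dZ$ is $\ep^2\,{\rm Id}\,dt$, and all the coefficients in It\^o's formula for $Z^*Z-X$ vanish. These coefficients are smooth in $(Y,Z)$ and affine in $u$, and $(Y,Z)\mapsto Z^*Z-Y^*Y$ is a submersion. So they are locally bounded by $C(1+\|u\|)\|Z^*Z-X\|$. Gronwall's lemma gives $Z^*Z=X$, and there is no explosion. By L\'evy's theorem,
\begin{equation}\label{newc}
Z^\ep=\ep\widetilde W+\int_0^\cdot\tilde u_sds,\qquad\tilde u=Z^\ep\LL_X^{-1}(Y^*u+u^*Y),\qquad\|\tilde u\|_2\le\|u\|_2,
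\end{equation}
where $\widetilde W$ is a Brownian matrix for the filtration of $(W,V)$.

\begin{lem}\label{cond}
Let $a\in q_+\A_tq_+$ and $\eta>0$. There is a polynomial $\Psi$ in the variables $X_s$, $s\le t$, such that $\|\Psi(S^{0*}S^0)\|\le\|a\|+\eta$ on $\F_+$, and
\begin{equation}\label{condeq}
|\la\xi,(a(Z^\ep)-\Psi(X))\xi'\ra|\le\eta\|\xi\|\,\|\xi'\|
\end{equation}
with probability tending to $1$, whenever $\xi,\xi'\in\R^m$ are measurable functions of $W$.
\end{lem}
{\bf Proof:} Let $\tau>0$ be a lower bound for the times in $a$. By Subsection 4.1, there is $R$ such that $R^{-1}<X<R$ on $[\tau,T]$ with probability tending to $1$. We choose $R$ so that this also holds for the zero control, and so that $\kappa(u)\le R$. The constants and polynomials below depend on the control only through $R$, and do not depend on $\ep$.

Multiply $Z$ and $V-V_\tau$ on the left by an orthogonal matrix known at time $\tau$. This preserves $a(Z)$, equation \eqref{resamp}, and the independence of $V-V_\tau$ and $W$. So we may assume that $Z_\tau=O\sqrt{X_\tau}$, where $O$ is the inclusion of $\R^m$ in $\R^n$.

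a) We approximate $Z$ by an Euler scheme. Let $N(\cdot)$ be the norm of $L^\rho(\PP)$ with $\rho=\ep^{-2}$. Stop all processes when $X$ leaves the above band. If $M$ is one of $\ep V$, $\ep V^*$, $X_s-\ep^2ns$, and $A,A'$ are adapted, then
\begin{equation}\label{bdg}
N\Big(\sup_{r\in[s,s']}\Big\|\int_s^rA\,dM\,A'\Big\|\Big)^2\le C\int_s^{s'}N(\|A_r\|\,\|A'_r\|)^2\,dr .
\end{equation}
For the drift of $M$, this follows from the Cauchy--Schwarz inequality. For the martingale part, bound the operator norm by twice the maximum over two $1/4$-nets. This costs a factor $9^{2(m+n)/\rho}\le C$. Each of the resulting real martingales has bracket at most $C\ep^2\int\|A\|^2\|A'\|^2$. The Burkholder--Davis--Gundy constant is $C\sqrt\rho=C/\ep$, and Minkowski's inequality gives \eqref{bdg}.

Let $\bar Z$ be the Euler scheme of mesh $\Delta$ for \eqref{resamp} on $[\tau,t]$, with $\bar Z$ and $X$ frozen in the coefficients. Stop also when $\|\bar Z\|=\sqrt R+1$. By (A.1), the right side of \eqref{resamp} is made of $\ep\,dV$ and of integrals over $v>0$ of terms $A\,dM\,A'$. Their factors are bounded and Lipschitz in $(Z,X)$ for the operator norm, with constants $C(1+v)e^{-v/R}$.

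By \eqref{bdg}, the increments of $Z$ and $X$ over one step are $O(\sqrt\Delta)$ for $N$. By \eqref{bdg} again, $e(s)=N(\sup_{r\le s}\|Z_r-\bar Z_r\|)$ satisfies
$$e(s)^2\le C\int_\tau^s(e(r)^2+\Delta)\,dr .$$
Thus $e(t)\le C\sqrt\Delta$, and the error is at most $2C\sqrt\Delta$ with probability at least $1-2^{-\rho}$. For small $\Delta$, no stopping occurs, with probability tending to $1$.

The scheme is a finite composition of sums, products, $\sqrt{X_\tau}$ and maps $\LL_{X_s}^{-1}$. On the band, the last two are uniform limits of polynomial maps, by (A.1). Hence there is a polynomial $\Phi$ in $O$, $X_s$, $\ep(V_s-V_\tau)$ ($\tau\le s\le t$) and their transposes such that $\|a(Z)-\Phi\|\le\eta/2$ with probability tending to $1$.

b) We now integrate over $V$, on the event where $X$ stays in the band. For unit $\xi,\xi'$, the Gaussian Poincar\'e inequality bounds the variance of $\la\xi,\Phi\xi'\ra$ given $W$ by $C\ep^2$.

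In Wick's formula, each pairing brings a factor $\ep^2$ and creates at most one trace. Since $O^*O=I_m$, the matrix $\E[\Phi\mid W]$ is therefore a combination of words in $X$. Its coefficients are fixed polynomials in $\ep^2$, $\ep^2n$ and numbers $\ep^2\tr w(X)$, with $w$ a word. For the zero control these numbers converge in probability to constants, by asymptotic freeness. The control changes $w(X)$ by $O(1)$ in Hilbert--Schmidt norm, so it changes them by $O(\ep^2\sqrt m)\to0$. Replacing the coefficients by their limits defines $\Psi$ and proves \eqref{condeq}.

c) The same $\Psi$ works for the zero control, for which $Z^\ep=\ep\widetilde W$. In that case, take for $\xi,\xi'$ the top singular vectors of $\Psi(X)$. Lemma \ref{strong} gives the bound on the norm of $\Psi$. $\Box$

\subsection{Proof of (ii)}
The symmetric matrices
$$C^\ep_t=\int_0^t(Z^{\ep*}\tilde u+\tilde u^*Z^\ep)\,ds=\int_0^t(Y^*u+u^*Y)\,ds$$
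are functions of $W$. Apply the polynomials in $X_s$, $s\in\D$, with rational coefficients, to the $e_i$ and to the singular vectors of the $C^\ep_t$, $t\in\D$. Let $\Xi$ be the countable family of finite sums of these vectors.

Apply Proposition \ref{comp} to \eqref{newc}. By a diagonal argument, we can choose the samples so that $\sigma(X)\to\sigma$ and each inequality \eqref{condeq} holds for all small $\ep$. Here $\xi,\xi'\in\Xi$, $\eta$ is rational, and $a$ has rational coefficients and times in $\D$. We get a controlled path $\varphi=Z^*Z$ with profile $\sigma$. Let ${\cal G}\subset\HH_+$ be the closed span of $\Xi$ in the ultraproduct. It is invariant under ${\cal C}_T$, hence under every $\Pi_t$.

a) We claim that $\tP_t=\Pi_t$ on ${\cal G}$. As $\Pi_t\le\tP_t$, it suffices to consider a unit vector $\xi\in{\cal G}$ with $\Pi_t\xi=0$. For $\Psi$ as in Lemma \ref{cond}, we have $\la e_i,\Psi(\varphi)\xi\ra=0$ and
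$$\|\Psi(\varphi)\xi\|\le\mu_\infty(\Psi(\varphi))\le\|a\|+\eta .$$
Use \eqref{condeq}, let $\eta\to0$, and extend by continuity. For all $a\in\A_t$ we get
$$\la e_i,a(Z)\xi\ra=0,\qquad|\la\xi,a(Z)\xi\ra|\le\|a\| .$$
For $x$ and $a$ as in \eqref{ess2}, this gives $\|x\xi\|=\|a(Z)\xi\|\le\|a\|=\mu_\infty(x)$. So the compact elements of ${\cal B}_t$ annihilate $\xi$, that is, $\tP_t\xi=0$.

b) The integrals $C^\ep_t$ and $\int_0^t\tilde uZ^{\ep*}ds$ are norm limits of Riemann--Stieltjes sums, uniformly in $\ep$. Their ultraproducts are thus $\int_0^t\beta_sds$ and $\int_0^th_sZ_s^*ds$. Since $\|C^\ep_t\|_2$ is bounded, the first has its range in ${\cal G}$. The second is symmetric, by \eqref{newc}. Hence, for a.e.\ $t$, the range of $\beta_t$ lies in ${\cal G}$ and $h_tZ_t^*$ is symmetric.

The first fact, with a) and \eqref{beta}, gives $\tP_t\beta_t\tP_t=b_t$. The second gives $h_t=\frac12Z_tg_t$ with $g_t=2h_t^*Z_t\varphi_t^{-1}$. As $Z_tg_tZ_t^*$ is symmetric, so is $g_t$, and then $\LL_{\varphi_t}(g_t)=2\beta_t$. Since $\tP_t$ commutes with $Z_t$, it follows that $\tP_tg_t\tP_t=k_t$ and $\bar h_t=\frac12Z_tk_t$. By Lemma \ref{innov},
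$$I(\sigma)\le\kappa(\bar h)=J(\varphi).$$
By Subsection 4.1, equality holds for every controlled path with profile $\sigma$. $\Box$

\subsection{Proof of (iii)}
Let $c=0$ and let $\varphi$ be a controlled path. In \eqref{incr}, $\Delta S^*\Delta S=\delta(s-t)$ on $\HH_+$ by (B1), and $\Delta S^*P_t=0$ by \eqref{qv}. Hence $\varphi_t-\delta t=\int_0^t\beta_sds$. Restricting to a separable infinite dimensional subspace which contains the ranges of these operators and the $e_i$ gives a path on $\ell^2$.

For any path with $\varphi_0=0$ and $\varphi_t-\delta t$ absolutely continuous in Hilbert--Schmidt norm, the operators $\varphi_s-\delta s$, $s\le t$, are compact elements of ${\cal C}_t$. Taking left derivatives shows that $b_t=\dot\varphi_t-\delta$ a.e. So $J(\varphi)$ is the integral \eqref{old}. By (ii), and since $J$ depends only on the profile, it remains to show that a path as in (iii) has $I(\sigma(\varphi))<\infty$.

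Use the restriction $S$ of $S^0$ to $\overline{\A\V}$. For it, $\HH_+=\V_+=\ell^2$ and $P_t=1$ on $\HH_+$. For $\tau>0$, solve the linear equation
$$Z_t=S_\tau\Big(\frac{\varphi_\tau}{\delta\tau}\Big)^{1/2}+S_t-S_\tau+\frac12\int_\tau^tZ_sk_s\,ds,\qquad t\ge\tau .$$
By the computation \eqref{incr}, $\psi=Z^*Z$ solves $\dot\psi=\delta+\frac12(k\psi+\psi k)$ with $\psi_\tau=\varphi_\tau$. So $\psi=\varphi$ on $[\tau,T]$.

The control $h=\frac12Zk\,1_{(\tau,T]}$ has cost at most $J(\varphi)$. On $[\tau,T]$, the operator $S+\int_0^\cdot h_sds$ differs from $Z$ by at most $\sqrt{\delta\tau}+\|\varphi_\tau\|^{1/2}$. The controlled paths therefore converge uniformly to $\varphi$ as $\tau\to0$. Lower semicontinuity gives $I(\sigma(\varphi))\le J(\varphi)$. $\Box$

\section{Some applications}
\subsection{Wishart processes of fixed size}
The $p\times p$ corner of $X^\ep$ has the law of the solution of \eqref{eqW} of size $p$. It is a continuous function of the profile, by polarization from the numbers $\|(e_{1i}+e_{1l})X^\ep_t(e_{i1}+e_{l1})\|$.

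Choose $m\to\infty$ with $c=0$. In \eqref{var}, restrict $g$ to the corner. This shows that the action \eqref{old} of a path on $\ell^2$ is at least that of its corner $\psi$. Equality holds for the path $\psi_t\oplus\delta t$. The contraction principle thus gives the theorem of \cite{DM}.

\subsection{Extreme eigenvalues and spectral measure}
Let $p\ge1$, and let $\nu^\ep_t$ be the spectral measure of $X^\ep_t$ at $e_1$.

\begin{prop}
Under {\rm(H)}, for each $j$, the paths of $\nu^\ep$ and of the $j$ largest and $j$ smallest eigenvalues of $X^\ep$ satisfy a joint LDP in scale $\ep^2$, for uniform convergence in time and weak convergence of measures. The rate function is the contraction of $I$. If $c=0$, the path of the largest eigenvalue has rate function
$$\frac18\int_0^T\frac{(\dot f_t-\delta)^2}{f_t}\,dt$$
when $f$ is absolutely continuous, $f_0=0$ and $f_t\ge\delta t$ for all $t$, and $+\infty$ otherwise.
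\end{prop}
{\bf Proof:} The eigenvalues are $\mu_i(X^\ep_t)$ and $L-\mu_i(L-X^\ep_t)$, for any integer $L>\sup_t\|X^\ep_t\|$. The moments of $\nu^\ep_t$ are $\|e_{11}(X^\ep_t)^le_{11}\|$, and its support lies in $[0,L]$. So the contraction principle applies.

Let $c=0$, let $\varphi$ be as in (iii), and put $f_t=\|\varphi_t\|\ge\delta t$. Almost everywhere on $\{f_t=\delta t\}$ we have $\dot f_t=\delta$. Almost everywhere on the complement, $\dot f_t-\delta=\la\zeta,b_t\zeta\ra$ for a top unit eigenvector $\zeta$. Taking $g$ proportional to $\zeta\otimes\zeta$ in \eqref{var} gives the lower bound. It is attained by $f_t\oplus\delta t$. $\Box$

\section{Appendix}
{\bf (A.1) On the operator $\LL_x$.}

\medskip\noindent
If $x$ is positive and invertible, then $\LL_x^{-1}(y)=\int_0^\infty e^{-vx}ye^{-vx}dv$, as one sees by differentiating the integrand. Let $b$ be symmetric and Hilbert--Schmidt, and $k=2\LL_x^{-1}(b)$. Then $\tr(gb)=\tr(gxk)$ for every symmetric Hilbert--Schmidt $g$. Therefore
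\begin{equation}\label{lyap}
\tr(kxk)=\tr(kb)=2\int_0^\infty\|e^{-vx/2}be^{-vx/2}\|_2^2\,dv,
\end{equation}
\begin{equation}\label{var}
\tfrac18\tr(kxk)=\sup_{g=g^*}\{\tr(gb)-2\tr(gxg)\}.
\end{equation}

\medskip\noindent
{\bf (A.2) On non-integer dimensions.}

\medskip\noindent
Suppose that $\alpha-m\to\infty$. We couple $X=X^\ep$ with $\bar X=\ep^2W^*W$. Fix $\tau>0$, and take $(X_t)_{t\le\tau}$ independent of $W$. For $t\ge\tau$, solve
$$dZ=\ep\,dW-\tfrac12\ep^2(n-\alpha)Z(Z^*Z)^{-1}dt,\qquad Z_\tau=O\sqrt{X_\tau}.$$
By It\^o's formula, $Z^*Z$ solves the equation in \eqref{eqW}. It thus stays invertible, and we may put $X=Z^*Z$ on $[\tau,T]$. With $A_t=\ep^2\int_\tau^t\tr(X_s^{-1})ds$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{a1}
\|Z_t-\ep W_t\|\le\|X_\tau\|^{1/2}+\|\bar X_\tau\|^{1/2}+(T\ep^2A_T)^{1/2}.
\end{equation}
For a unit vector $\xi$, $\ep^{-2}\la\xi,X\xi\ra$ is a squared Bessel process of dimension $\alpha$. Doob's inequality and a $1/4$-net give
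\begin{equation}\label{a2}
\PP\big(\sup_{s\le t}\|X_s\|>R\big)\le9^m2^{n/2}e^{-R/(8\ep^2t)},
\end{equation}
and the same bound holds for $\bar X$.

By It\^o's formula, $(\det X_t)^{-1/2}\exp(\frac12(\alpha-m-2)A_t)$ is a positive local martingale on $[\tau,T]$. The Wishart density and Stirling's formula give
$$\E(\det X_\tau)^{-1/2}=(2\ep^2\tau)^{-m/2}\,\frac{\Gamma((\alpha-m)/2)}{\Gamma(\alpha/2)}\le e^{C_\tau/\ep^2}.$$
Hence
\begin{equation}\label{a3}
\PP(\ep^2A_T>\eta,\ \|X_T\|\le R)\le R^{m/2}\exp\Big(\frac{2C_\tau-(\alpha-m-2)\eta}{2\ep^2}\Big),
\end{equation}
which is superexponentially small.

The profile is uniformly continuous on bounded sets of paths, uniformly in $m$. So \eqref{a1}, \eqref{a2} and \eqref{a3} yield, for the usual product metric $d$ on ${\cal E}$ and every $\eta>0$,
$$\lim_{\tau\to0}\limsup_{\ep\to0}\ep^2\ln\PP\big(d(\sigma(X),\sigma(\bar X))>\eta\big)=-\infty .$$
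The laws of $X$ and $\bar X$ do not depend on $\tau$. A LDP with good rate function for $\sigma(\bar X)$ therefore holds for $\sigma(X)$ as well.

\end{document}
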